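# Small Maximum Likelihood under Fixed Irreducible Substitution Models: A Linear-Time Approximation Scheme and a Matching ETH Bound for Reversible Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In Small Maximum Likelihood, one is given a rooted binary tree with $n$ leaves and an alignment of $M$ sites. The task is to choose edge durations that minimize the negative log likelihood, with ancestral states summed out. Foroughmand-Araabi and Goliaei gave an approximation scheme for symmetric models whose running time has exponent $2^{O(1/\varepsilon)}$, and left open the existence of an efficient scheme. We give a deterministic $(1+\varepsilon)$-approximation with running time
$$O(nM)+2^{2^{O(1/\varepsilon)}}n.$$
It applies to every fixed irreducible rational rate matrix with a stationary root, reversible or not. The guarantee also holds after the root contribution is subtracted from the loss. We then show that, under the Exponential Time Hypothesis (ETH), no fixed irreducible reversible model admits a scheme with running time $2^{2^{o(1/\varepsilon)}}(nM)^{O(1)}$. For these models, which include the Cavender–Farris–Neyman model, ETH implies that the best polynomial-time ratio is $1+\Theta(1/\log\log(nM))$.

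## 1. Introduction

To score a candidate phylogeny by likelihood, one must first fit its edge parameters to the observed sequences. This fitting problem is **Small Maximum Likelihood** (Small ML). Pruning computes the likelihood of any one parameter vector [2]. Global optimization is harder, because all sites share the parameters and each site contributes a sum over ancestral states.

We consider a continuous-time substitution model on $k\ge2$ states. It has an irreducible rational generator $Q$, and the root is drawn from the stationary distribution $\pi$. An edge of duration $t_e\ge0$ has transition matrix $e^{t_eQ}$. The Cavender–Farris–Neyman (CFN) model is the symmetric case with two states.

Let $L(t)$ be the negative log likelihood of the site patterns $z^{(1)},\dots,z^{(M)}$. The **normalized loss** is
$$
F(t)=L(t)-B,\qquad B=\sum_{i=1}^M\ \max_{v\text{ leaf}}\ \ln\frac1{\pi(z^{(i)}_v)}.
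$$
For uniform $\pi$ we have $B=M\ln k$, which is the normalization of [1]. In general $0\le F\le L$, so a ratio for $F$ implies the same ratio for $L$. We denote the infima by $F^\star$ and $L^\star$, and the size of the alignment by $N=nM$.

### 1.1. Main results

The generator is fixed, and all implicit constants may depend on it. Running times refer to a word RAM with words of $\Theta(\log N)$ bits.

**Theorem 1 (Linear-time scheme).** Fix an irreducible rational generator. There is a deterministic algorithm that takes a rooted binary tree, an explicit alignment and an accuracy $0<\varepsilon\le1$, and finds rational durations $\widehat t$ with
$$
F(\widehat t\,)\le(1+\varepsilon)F^\star,\qquad L(\widehat t\,)\le(1+\varepsilon)L^\star .
$$
It runs in time $O(nM)+2^{2^{O(1/\varepsilon)}}n$, where the first term does not depend on $\varepsilon$. For CFN and the other symmetric models, it can return rational substitution probabilities instead of durations.

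In particular, ratio $1+O(1/\log\log N)$ is attainable in polynomial time. The next theorem shows that this ratio and the double exponential are both optimal for reversible models, assuming ETH [12]. We use ETH in the form that 3-SAT on $\nu$ variables has no deterministic algorithm with running time $2^{o(\nu)}$.

**Theorem 2 (Matching lower bound).** Fix an irreducible rational generator with $Q_{ab}>0$ and $Q_{ba}>0$ for some states $a\ne b$. Every irreducible reversible generator has such a pair. There is a constant $c>0$ for which the following hold, for either objective $L$ or $F$.

1. Approximation within $1+c/\log N$ is NP-hard.
2. Under ETH, no deterministic approximation scheme has running time $2^{2^{o(1/\varepsilon)}}N^{O(1)}$.
3. Under ETH, no deterministic polynomial-time algorithm has ratio $1+c/\log\log N$.

These statements also apply to algorithms that only estimate the optimal value.

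### 1.2. Related work and approximation landscape

The closest work is that of Foroughmand-Araabi and Goliaei [1]. They gave a polynomial-time approximation scheme (PTAS) for Small ML under symmetric models. They left open whether time $f(1/\varepsilon)N^{O(1)}$ is possible, and raised the extension to more general models. Theorem 1 settles the first question and gives the extension for every fixed irreducible generator.

**Table 1. Small ML on a prescribed binary tree.** The ratio $n+\varepsilon$ of [1] allows the generator to be part of the input. Our bounds require it to be fixed.

| Model | Bounds in [1] | This paper |
|---|---|---|
| CFN | $1+\varepsilon$ in time $f(1/\varepsilon)N^{2^{O(1/\varepsilon)}}$; a fully polynomial scheme implies $RP=NP$ | $1+\varepsilon$ in time $O(N)+2^{2^{O(1/\varepsilon)}}n$; tight under ETH |
| Symmetric, $k$ states | $1+\varepsilon$ in time $f(1/\varepsilon)N^{2^{O(1/\varepsilon)}}$ | as for CFN |
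| Irreducible, reversible | $n+\varepsilon$ | as for CFN |
| Irreducible, nonreversible | not treated | the same algorithm; tight under ETH if some $Q_{ab}Q_{ba}>0$ with $a\ne b$ |

Cutting a tree at periodically spaced depths goes back to the tree alignment scheme of Wang, Jiang and Lawler [3]. Wang and Gusfield [4] accelerated that scheme, and Elias and Tuller [5] applied the decomposition to ancestral likelihood. From [1] we take its use for marginal likelihood, the entropy identity in Lemma 5, the lengthening of edges to pay for prescribed sequences, and the use of a parameter grid.

These earlier schemes choose boundary sequences among the observed ones. We compute them site by site with Fitch's algorithm [6]. Our analysis uses the geometric decay of the influence of a substitution on Fitch's sets. Herbst, Li and Steel [7, Theorem 7] proved such a bound, following Steel and Charleston [8]. We include a short proof of the version we need.

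The lower bound pads the alignment with constant sites to force short edges, as in Roch's reduction for topology search [9]. Marx [11] used ETH to bound the running times of approximation schemes for other problems. Borchers and Du [10] showed that restricted Steiner trees need components of size exponential in $1/\varepsilon$. Their bound concerns one decomposition method, while Theorem 2 concerns all algorithms for Small ML.

### 1.3. Proof overview

For the algorithm, we assign a concave cost $\psi(d)$ to $d$ disagreements between two sequences. The posterior changes on all edges have total cost $O(F)$. By geometric decay, so do the disagreements between posterior states and Fitch states at all vertices. Prescribing the Fitch sequences at one of $h$ depth classes therefore costs $O(F/h)$. The boundary sequences are then known in advance, so the components can be optimized independently from their pattern counts.

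For the lower bound, each vertex of a Max-Cut instance with $m$ edges becomes a site with two most parsimonious reconstructions. Each graph edge becomes $\Theta(\log m)$ pairs of sibling leaves, which are cheaper to fit when the two sites make opposite choices. Connecting the leaves used by one site takes only $O(\log m)$ further changes. The resulting gap is a constant per change, while each change costs $O(\log m)$. This gives a relative gap of $\Omega(1/\log m)$.

## 2. Model and notation

The tree has root $\rho$, leaf set $\mathcal L$ with $n\ge2$ elements, and internal vertex set $\mathcal I$. Each internal vertex has two children. In an edge $uv$, the vertex $u$ is the parent. We rescale time so that $|Q_{aa}|\le1$ for all $a$, and write $K_s=e^{sQ}$. A full labeling $x$ of one site has probability
$$
\Pr\nolimits_t(x)=\pi(x_\rho)\prod_{uv}K_{t_{uv}}(x_u,x_v).
$$
Let $P_t(z)$ be the probability of a leaf pattern $z$, and $P_t(z\mid a)$ its probability given root state $a$. When $t$ and $z$ are clear, $P_v(a)$ denotes the probability of the part of $z$ below $v$, given state $a$ at $v$. Put
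$$
f_t(z)=-\ln P_t(z)-\max_{v\in\mathcal L}\ln\frac1{\pi(z_v)},\qquad
\tau_e=\min\{t_e,1\},\qquad \Lambda=\Lambda(t)=\sum_e\tau_e .
$$
Every vertex has marginal law $\pi$, so $f_t\ge0$. Also $F(t)=\sum_if_t(z^{(i)})$.

An edge $uv$ carries a **change** if $x_u\ne x_v$. We write $\chi_{uv}$ for the indicator of this event and $\chi=\sum_e\chi_e$. The letters $c$ and $C$ denote positive constants that depend only on $Q$ and may vary between occurrences.

**Lemma 3 (Transition estimates).** Let $s,s'\ge0$ and $\tau=\min\{s,1\}$.

- (a) $K_s(a,a)\ge\max\{e^{sQ_{aa}},c\}$ and $1-K_s(a,a)\le\tau$. Entrywise, $K_{s+s'}\ge e^{-s'}K_s$.
- (b) For $a\ne b$, $K_s(a,b)\ge\max\{e^{-s}sQ_{ab},\,c\tau^{k-1}\}$.
- (c) Every entry of $K_s$ is at most $e^{-c\tau}$.
- (d) For $s\ge1$ and all $a,b$, $|\ln(K_s(a,b)/\pi(b))|\le C/s$.
- (e) For $s\le1$, the entries of $K_s-I-sQ$ have absolute value at most $Cs^2$.

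**Proof.** The matrix $I+Q$ is stochastic and irreducible, and
$$
K_s=e^{-s}\sum_{j\ge0}\frac{s^j}{j!}(I+Q)^j. \tag{1}
$$
Each entry is positive in some term with $j\le k-1$. For $s\ge1$, each entry of $K_s=K_{s-1}K_1$ is at least the smallest entry of $K_1$. These facts and the term $j=1$ give (b). They also give (a), since $e^{sQ_{aa}}$ is the probability of making no jump.

For $s\ge1$, (c) follows from the uniform lower bound on the entries. For $s\le1$, off-diagonal entries are at most $1-1/e$, and diagonal entries are at most $1-s|Q_{aa}|/e$ by (b). Exponential convergence to $\pi$ and the uniform lower bound give (d). Taylor's formula gives (e). $\square$

## 3. A linear-time approximation scheme

If every site is constant, zero durations give $F=0$. We therefore assume that some site is nonconstant. The analysis compares the algorithm with an arbitrary vector $t$ of finite loss.

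### 3.1. Total duration

**Lemma 4 (Duration bound).** For all durations $t$, patterns $z$ and states $a$,
$$
P_t(z\mid a)\le e^{-c\Lambda},\qquad \Lambda\le Cf_t(z).
$$
If $z$ is nonconstant, then $f_t(z)\ge c$.

**Proof.** Let $\Lambda_v$ be the sum of $\tau_e$ over the edges below $v$, and let $c$ be the constant of Lemma 3(c). We claim that $v$ has a descendant leaf $w$, at total duration $s$ from $v$, such that
$$
P_v(a)\le K_s(a,z_w)\,e^{-c\Lambda_v/2}\quad\text{for all }a. \tag{2}
$$
For a leaf, take $w=v$. Otherwise let the children be $u,u'$, with $t_{vu}\le t_{vu'}$. Induction and the semigroup property give
$$
P_v(a)\le K_{t_{vu}+s}(a,z_w)\,K_{t_{vu'}+s'}(a,z_{w'})\,e^{-c(\Lambda_u+\Lambda_{u'})/2}.
$$
The second factor is at most $e^{-c\tau_{vu'}}\le e^{-c(\tau_{vu}+\tau_{vu'})/2}$. This proves (2), and with it the first assertion.

Now let $z$ be nonconstant. Choose a leaf $v$ minimizing $\pi(z_v)$, put $a=z_v$, and choose a leaf $v'$ with $z_{v'}\ne a$. Their last common ancestor has state $a$ with probability $\pi(a)$. By Lemma 3(a), both leaves have state $a$ with probability at least $c^2\pi(a)$. Hence $P_t(z)\le(1-c^2)\pi(a)$, and $f_t(z)\ge c^2$.

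Averaging (2) at the root gives $P_t(z)\le\pi(z_w)e^{-c\Lambda/2}$. For constant $z$, this says $c\Lambda/2\le f_t(z)$. For nonconstant $z$, it gives $c\Lambda/2\le f_t(z)+\ln(1/\pi_{\min})\le Cf_t(z)$. $\square$

Summing over sites, we obtain
$$
M\Lambda(t)\le CF(t),\qquad F(t)\ge c. \tag{3}
$$

### 3.2. Posterior changes

Define $\psi(x)=x\ln(eM/x)$ for $0\le x\le M$, with $\psi(0)=0$, and $\psi(x)=M$ for $x\ge M$. This function is nondecreasing and concave, and hence subadditive. For $0\le x\le M$ and $0<s\le1$,
$$
x\le\psi(x)\le Ms+x\ln\frac1s,\qquad \psi(sx)\le s\Bigl(1+\ln\frac1s\Bigr)\psi(x). \tag{4}
$$
Let $\nu_i$ be the posterior law under $t$ of the full labeling $X$ at site $i$. Let $d_e=\sum_i\mathbb E_{\nu_i}\chi_e$ be the expected number of changes on $e$.

**Lemma 5 (Cost of posterior changes).** $\sum_e\psi(d_e)\le CF(t)$.

**Proof.** Fix a site with pattern $z$ and posterior $\nu$. Write $f=f_t(z)$, $\bar\chi=\mathbb E_\nu\chi$ and $\Pi=\ln(1/\pi_{\min})$.

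We first bound $\bar\chi$. Before conditioning on $z$, edge $e$ changes with probability at most $\tau_e$, whatever the state of its upper endpoint. Thus $\mathbb E_te^\chi\le e^{2\Lambda}$. Since $P_t(z)\ge\pi_{\min}e^{-f}$, the inequalities of Jensen and Bernoulli give
$$
e^{\bar\chi}\le1+\mathbb E_\nu(e^\chi-1)\le1+\frac{(e^{2\Lambda}-1)e^f}{\pi_{\min}}\le e^{f+2\Lambda/\pi_{\min}}.
$$
By Lemma 4, $\bar\chi\le Cf$.

Next let $\mathcal E=\mathbb E_\nu\sum_{uv}-\ln K_{t_{uv}}(X_u,X_v)$, and let $H$ denote entropy under $\nu$. Then
$$
-\ln P_t(z)=\mathbb E_\nu\ln\frac1{\pi(X_\rho)}+\mathcal E-H(X).
$$
Every labeling compatible with $z$ satisfies $\ln(1/\pi(x_\rho))\ge\max_{v\in\mathcal L}\ln(1/\pi(z_v))-\Pi\chi$. Therefore
$$
\mathcal E-H(X)\le f+\Pi\bar\chi. \tag{5}
$$

By stationarity, $a\mapsto\pi(a)K_s(a,b)/\pi(b)$ is a probability vector for each $b$. Cross entropy is at least entropy, so
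$$
\mathbb E_\nu[-\ln K_{t_{uv}}(X_u,X_v)]\ge H(X_u\mid X_v)-\Pi\,\mathbb E_\nu\chi_{uv}.
$$
We sum this using the identity from [1, Lemma 3]. The posterior is Markov on the tree, so $H(X)=H(X_\rho)+\sum_{uv}H(X_v\mid X_u)$. Substitute $H(X_v\mid X_u)=H(X_u\mid X_v)+H(X_v)-H(X_u)$. Leaves have zero entropy and internal vertices have two children, which gives
$$
\sum_{uv}H(X_u\mid X_v)=H(X)+\sum_{v\in\mathcal I}H(X_v)\ge2H(X).
$$
Thus $\mathcal E\ge2H(X)-\Pi\bar\chi$. With (5), this yields $\mathcal E\le2f+3\Pi\bar\chi\le Cf$.

A change on $e$ has transition probability at most $\tau_e$. Summing over sites therefore gives $\sum_ed_e\ln(1/\tau_e)\le CF(t)$, where edges with $\tau_e=0$ have $d_e=0$ and are omitted. Now apply (4) with $s=\tau_e$, and then (3). $\square$

### 3.3. Parsimony sequences

At one site, Fitch's algorithm assigns the set $A_v=\{z_v\}$ to each leaf. A vertex with children $u,u'$ receives $A_u\cap A_{u'}$ if this set is nonempty, and $A_u\cup A_{u'}$ otherwise. Let $y_v^{(i)}$ be any element of $A_v$ at site $i$. These states do not depend on $t$, and they agree with the data at the leaves. Define
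$$
\mu_v=\sum_{i=1}^M\nu_i\bigl(X_v\ne y_v^{(i)}\bigr).
$$

**Lemma 6 (Cost of parsimony errors).** $\sum_v\psi(\mu_v)\le9\sum_e\psi(d_e)\le CF(t)$.

**Proof.** Let $\beta=2/3$. For an edge $e$ below $v$, let $\delta(v,e)$ be the number of edges from $v$ to the upper endpoint of $e$. Given a labeling $x$ compatible with one site, put $\Phi_v=\sum_{e\text{ below }v}\beta^{\delta(v,e)}\chi_e$. We prove the following variant of [7, Theorem 7]:
$$
x_v\notin A_v\ \Rightarrow\ \Phi_v\ge1,\qquad A_v\ne\{x_v\}\ \Rightarrow\ \Phi_v\ge\beta. \tag{6}
$$
Both implications are vacuous at a leaf, and both hold if a child edge of $v$ changes. Otherwise $v$ and its children $u,u'$ share a state $a$, and $\Phi_v=\beta(\Phi_u+\Phi_{u'})$. We use induction.

- Suppose $a\notin A_v$. One child set omits $a$. The other is not $\{a\}$, since otherwise the union would be taken. Hence $\Phi_v\ge\beta(1+\beta)\ge1$.
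- Suppose $a\in A_v\ne\{a\}$. If a child set omits $a$, then $\Phi_v\ge\beta$. If neither does, then $A_v$ is their intersection, so neither is $\{a\}$. Hence $\Phi_v\ge2\beta^2\ge\beta$.

Taking posterior expectations in (6) gives $\mu_v\le\frac32\sum_{e\text{ below }v}\beta^{\delta(v,e)}d_e$. For each $e$ and $j$, at most one vertex has $\delta(v,e)=j$. Concavity, subadditivity and (4) now give
$$
\sum_v\psi(\mu_v)\le\frac32\sum_{j\ge0}\beta^j\Bigl(1+j\ln\frac32\Bigr)\sum_e\psi(d_e)\le9\sum_e\psi(d_e).\qquad\square
$$

### 3.4. Prescribing one depth class

For a set $S$ of nonroot internal vertices, define the **partial loss**
$$
J_S(t)=-\sum_{i=1}^M\ln\Pr\nolimits_t\bigl\{X_v=y_v^{(i)}\text{ for all }v\in S\cup\mathcal L\bigr\}\ \ge\ L(t).
$$
Fix an integer $h\ge2$. For $0\le j<h$, let $S_j$ consist of the nonroot internal vertices of depth $j$ modulo $h$.

**Lemma 7 (Prescribed parsimony sequences).** There are a residue $j$ and durations $t'$ with
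$$
J_{S_j}(t')\le L(t)+\frac ChF(t),\qquad M\Lambda(t')\le CF(t).
$$

**Proof.** By Lemma 6, some class $S=S_j$ satisfies $\sum_{v\in S}\psi(\mu_v)\le CF(t)/h$. Put $s_v=\mu_v/M$ for $v\in S$ and $s_v=0$ otherwise. Set $t'_{uv}=s_u+t_{uv}+s_v$. Then
$$M\Lambda(t')\le M\Lambda(t)+3\sum_v\mu_v\le CF(t).$$

Expand each factor $K_{t'_{uv}}=K_{s_u}K_{t_{uv}}K_{s_v}$. This introduces three intermediate states around each $v\in S$, one on each incident edge. Keep only the terms in which these three states agree, and call their common value $x_v$. The probability of the prescribed states at site $i$ is then at least
$$
\sum_{x:\,x_{\mathcal L}=z^{(i)}}\Pr\nolimits_t(x)\prod_{v\in S}K_{s_v}(x_v,y^{(i)}_v)\,K_{s_v}(y^{(i)}_v,x_v)^2 .
$$
This is $P_t(z^{(i)})$ times an expectation under $\nu_i$. A vertex with $\mu_v=0$ contributes the factor $1$ almost surely. For $0<s\le1$, Lemma 3 gives
$$-\ln K_s(a,b)\le s+C\,\mathbf 1[a\ne b]\ln(e/s).$$
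Apply Jensen's inequality and sum over sites:
$$
J_S(t')-L(t)\le3\sum_{v\in S,\ \mu_v>0}\Bigl(Ms_v+C\mu_v\ln\frac e{s_v}\Bigr)\le C\sum_{v\in S}\psi(\mu_v).\qquad\square
$$

### 3.5. Components and a finite grid

Cutting the tree at $S_j$ divides its edges into **components**, one below each vertex of $S_j\cup\{\rho\}$. A component has height at most $h$ and fewer than $H_h=2^{h+1}$ vertices. Its **boundary** consists of its vertices in $S_j\cup\mathcal L$.

For a component $U$, let $\phi_{U,i}$ be the probability that its lower boundary has the states $y^{(i)}$. This probability is conditional on the prescribed top state, except in the root component, where the top state has law $\pi$. The Markov property gives
$$
J_{S_j}(t)=\sum_U\ell_U(t),\qquad \ell_U(t)=-\sum_i\ln\phi_{U,i}. \tag{7}
$$
Each $\ell_U$ is nonnegative and depends only on the durations inside $U$.

Call a nonroot component **trivial** if all its boundary vertices carry the same sequence. Zero durations give such a component loss zero. The root component always counts as nontrivial. Let $n_j$ be the number of nontrivial components for residue $j$. Define
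$$
\lambda=\frac1{hH_hM},\qquad
\mathcal G=\{0\}\cup\bigl\{\lambda(1+\tfrac1h)^r<1:r=0,1,\dots\bigr\}\cup\bigl\{1,1+\tfrac1h,\dots,h\bigr\}. \tag{8}
$$
The grid has $O(h^2+h\log M)$ points, independently of $n$.

**Lemma 8 (Rounding).** Every residue satisfies $n_j\le CF(t)$. For some residue $j$, there is a vector $t''$ with entries in $\mathcal G$, zero on trivial components, such that $J_{S_j}(t'')\le L(t)+CF(t)/h$.

**Proof.** A nontrivial nonroot component $U$ has a site at which two boundary states differ. At that site, every compatible labeling either has a change in $U$ or disagrees with $y$ at a vertex of $U\cap S_j$. Hence
$$\sum_{e\in U}d_e+\sum_{v\in U\cap S_j}\mu_v\ge1.$$
It follows that $n_j\le1+\sum_ed_e+2\sum_v\mu_v\le CF(t)$, by (3) and Lemmas 5–6.

Take $j$ and $t'$ from Lemma 7. Set the durations in trivial components to zero, which cannot increase (7). Round each remaining duration $t'_e\le h$ up to the grid. Writing $\tau'_e=\min\{t'_e,1\}$, the increment is at most $\tau'_e/h+\lambda$. By Lemma 3(a), this also bounds the added loss per site. Replace each duration $t'_e>h$ by $h$. By Lemma 3(d), this costs at most $C/h=C\tau'_e/h$ per site. The total increase is at most
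$$
\frac ChM\Lambda(t')+n_jH_hM\lambda\le\frac ChF(t).\qquad\square
$$

### 3.6. Approximation guarantee and running time

**Algorithm 1.**

1. If all sites are constant, return zero durations.
2. Compute the states $y_v^{(i)}$ by Fitch's algorithm.
3. For every residue, count the occurrences of each boundary pattern in each component.
4. Give trivial components zero durations and value zero. For every other component $U$, evaluate $\ell_U$ within additive error $1/h$ at each grid vector, and keep a vector of least computed value.
5. Return the durations of the residue with the least computed total.

**Proof of Theorem 1.** The computed total for residue $j$ has error at most $n_j/h\le CF(t)/h$. Lemma 8 and the inequality $L\le J_{S_j}$ therefore give $L(\widehat t\,)\le L(t)+CF(t)/h$. Subtract $B$ and take the infimum over $t$:
$$
F(\widehat t\,)\le(1+C/h)F^\star .
$$
Taking $h=\max\{2,\lceil C/\varepsilon\rceil\}$ proves the ratio for $F$, and hence for $L$.

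Steps 1 and 2 take time $O(nM)$. In step 3, we treat all residues together. For each internal vertex whose depth is divisible by $h$, form a **window** consisting of that vertex and its descendants within distance $2h$. Every component of every residue lies in a window, and every vertex lies in at most three windows. For each window, insert the restrictions of the $M$ labelings $y^{(i)}$ into a trie with counters. This takes total time $O(nM)$. A window has $2^{2^{O(h)}}$ possible patterns, so the counts for one component can be extracted in time $2^{2^{O(h)}}$.

In step 4, a component has at most $|\mathcal G|^{H_h}$ grid vectors and $k^{H_h}$ boundary patterns. By Appendix A, each pair takes time polynomial in $H_h$ and $\log M$. For $r\ge1$ we have $(1+\ln M)^r\le(2r)^r\sqrt M$. One component therefore takes time $2^{2^{O(h)}}\sqrt M$. There are at most $n+h$ components over all residues. For some $A=2^{2^{O(h)}}$, the time spent after building the tries is thus at most
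$$
nA\sqrt M\le nM+nA^2 .
$$

Finally, consider a symmetric model, with substitution probability $p(s)=\frac{k-1}k(1-e^{-ks/(k-1)})$. By continuity, the infimum over durations equals the minimum over the closed box of probabilities. For each positive output duration $s$, the interval $[p(s),p(s+\lambda)]$ has length at least $\lambda e^{-2h-2}$. We can therefore compute a rational point in it with $O(h+\log M)$ bits. Using these points lengthens each edge by at most $\lambda$. This costs at most $1/h$ per nontrivial component and only changes $C$. $\square$

## 4. Hardness of finer approximation

Name the two states in Theorem 2 so that $r_0=Q_{01}\ge r_1=Q_{10}>0$. Put $q=-Q_{00}$ and $\kappa=\ln(r_0/r_1)$. Choose an integer $D\ge1$ such that
$$
\omega:=-\ln\max_{0\le\theta\le1}\theta^D(1-\theta)\ \ge\ \kappa+1 .
$$
This is possible because $\omega\ge\ln(D+1)$.

For a graph $G$, let $u(G)$ be the least number of uncut edges in a bipartition of its vertices. We use the gap hardness of bounded-degree Max-Cut [13, 14]; see [15] for explicit constants.

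> There are constants $\Delta$ and $\gamma>0$ for which the following problem is NP-hard. Given a graph $G$ with $m$ edges and maximum degree at most $\Delta$, and an integer $0\le u_0\le m$, distinguish $u(G)\le u_0$ from $u(G)\ge u_0+\gamma m$.

Delete isolated vertices and number the others $1,\dots,n_G$, so that $n_G\le2m$. Set
$$
R=C_1\lceil\log_2m\rceil,\qquad Y=2^{C_2R},\qquad M_0=Y^5 ,
$$
where the integers $C_1,C_2\ge2$ are chosen later. Until they are chosen, implicit constants depend only on $Q$ and $\Delta$. We may assume that $m$ is sufficiently large in terms of all constants.

### 4.1. The tree and the alignment

A **cherry** is a vertex whose two children are leaves. A **block** of size $j\ge2$ is a binary tree with $j$ cherries and $2j$ leaves. Create a **shared block** of size $R$ for each graph edge. For each graph vertex $i$, create a **private block** of size $R_i\ge2$, where $R_i$ is an integer within $3$ of $\kappa R\deg(i)/(\omega-\kappa)$. Then $R_i=O(R)$ and
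$$
\kappa\bigl(R\deg(i)+R_i\bigr)=\omega R_i+O(1). \tag{9}
$$
The private blocks will cancel the bias caused by $r_0\ne r_1$. Join the block roots by a balanced binary tree, the **backbone**, whose leaves are those roots. The result is the **core tree**.

The blocks of $i$ are its private block and the shared blocks of its incident edges. Mark the backbone paths from the root to these blocks. A **side vertex** of $i$ is an unmarked backbone vertex with a marked parent. There are $O(\log m)$ of them, and each is an internal vertex of the core tree that is not a cherry. Let $\Sigma_i$ consist of the side vertices of $i$ and the cherries in the blocks of $i$. Every leaf lies below exactly one member of $\Sigma_i$.

The alignment has three kinds of sites.

- **Graph sites.** There is one for each graph vertex $i$. Below each $v\in\Sigma_i$, the leaves of the left subtree have state $0$ and those of the right subtree have state $1$. There is one exception: in the shared block of an edge $ij$ with $i>j$, site $i$ uses the opposite orientation at every cherry.
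- **Calibration sites.** Each private cherry has $D$ sites in which its left leaf has state $1$ and all other leaves have state $0$.
- **Padding sites.** There are $M_0$ sites in which all leaves have state $0$.

For an internal vertex $v$, let $w_v$ be the number of graph sites with $v\in\Sigma_i$, plus $D$ if $v$ is a private cherry. The sum $W=\sum_vw_v$ bounds the number of nonpadding sites. Both $W$ and the number of edges are $O(mR)$. Since $Y\ge m^2$, both are at most $Y$, and the number of sites satisfies $M\le2M_0$.

We first study the **core loss**, in which each site may choose its root state:
$$
\widetilde L(t)=-\sum_{\text{sites }z}\ln\max_aP_t(z\mid a).
$$

### 4.2. A score for Max-Cut

Write the durations of the left and right child edges of $v$ as $\theta_vs_v$ and $(1-\theta_v)s_v$, where $s_v\ge0$ and $0\le\theta_v\le1$. For $v\in\Sigma_i$ and $a\in\{0,1\}$, let $\theta_v^{i,a}\in\{\theta_v,1-\theta_v\}$ be the share of the edge leading to the leaves with state $1-a$ at site $i$. Define
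$$
\Gamma_i(\theta,a)=\sum_{v\in\Sigma_i}\bigl(a\kappa-\ln\theta_v^{i,a}\bigr),\qquad
\Gamma_0(\theta)=-D\sum_{v\text{ private cherry}}\ln\theta_v .
$$
Since $r_a=r_0e^{-a\kappa}$,
$$
\prod_{v\in\Sigma_i}r_a\theta_v^{i,a}s_v=e^{-\Gamma_i(\theta,a)}\prod_{v\in\Sigma_i}r_0s_v . \tag{10}
$$
Put $\Gamma^\star=\omega\sum_iR_i+(2\ln2)R\,u(G)$.

**Lemma 9 (Cut score).** Some $\theta$ and some $\sigma\in\{0,1\}^{n_G}$ satisfy
$$
\Gamma_0(\theta)+\sum_{i\ge1}\Gamma_i(\theta,\sigma_i)\le\Gamma^\star+O(m\log m). \tag{11}
$$
There is a constant $C_3$, depending only on $Q$ and $\Delta$, such that every $\theta$ satisfies
$$
\Gamma_0(\theta)+\sum_{i\ge1}\min\{\Gamma_i(\theta,0),\Gamma_i(\theta,1),C_3R\}\ge\Gamma^\star-O(m). \tag{12}
$$

**Proof.** Fix $\sigma$. Group the logarithmic terms on the left of (11) by tree vertex, and minimize each group over its own variable $\theta_v$.

- At a shared cherry of $ij$, the two sites have opposite orientations. If $\sigma_i\ne\sigma_j$, they use the same edge, and the minimum is $0$. Otherwise it is $\min_\theta[-\ln\theta-\ln(1-\theta)]=2\ln2$.
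- At a private cherry of $i$, the calibration sites use the left edge. Site $i$ uses it exactly when $\sigma_i=1$. The minimum is $(1-\sigma_i)\omega$.
- At a side vertex, the minimum lies between $0$ and $w_v\ln2$. These contributions total $O(m\log m)$.

By (9), the remaining term $\sigma_i\kappa|\Sigma_i|$ lies between $\sigma_i\omega R_i-O(1)$ and $\sigma_i\omega R_i+O(\log m)$. Together with the private block, it contributes $\omega R_i$ up to these errors, for either value of $\sigma_i$. An optimal cut $\sigma$ now gives (11).

For (12), call $i$ exceptional if its minimum equals $C_3R$. For every other $i$, let $\sigma_i$ attain the minimum, and extend $\sigma$ arbitrarily. All terms are nonnegative. The calculation above supplies at least $\omega R_i-O(1)$ for each nonexceptional $i$, and at least $2R\ln2$ for each uncut edge with no exceptional endpoint. Choose $C_3$ so that $C_3R\ge\omega R_i+2\Delta R\ln2$ for all $i$. Each exceptional vertex then pays for its own term $\omega R_i$ and for all its incident edges. $\square$

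### 4.3. From the score to the likelihood

For $w_v>0$, the function $qM_0s-w_v\ln(r_0s)$ is minimized at $s=w_v/(qM_0)$. The sum of these minima is
$$
Z=\sum_{v:\,w_v>0}w_v\ln\frac{eqM_0}{r_0w_v},\qquad 0<Z=O(mR\ln Y).
$$
We now fix $C_2\ge C_3$.

**Lemma 10 (Optimal core loss).** $\bigl|\inf_t\widetilde L(t)-Z-\Gamma^\star\bigr|=O(m\log m)$.

**Proof.** For the upper bound, take $\theta$ and $\sigma$ from (11), and set $s_v=w_v/(qM_0)$. We keep one labeling for each site.

At a padding or calibration site, give every internal vertex state $0$. At graph site $i$, give state $\sigma_i$ to the members of $\Sigma_i$ and their ancestors, and label each child subtree of a member of $\Sigma_i$ constantly.

By Lemma 3(a), a padding site has loss at most $q\sum_vs_v$. At the other sites, an unchanged edge has factor at least $e^{-t_e}$, and a change from $a$ has factor at least $e^{-t_e}r_at_e$. The exponential factors at these sites cost at most $W^2/(qM_0)=O(1)$ in total. By (10),
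$$
\widetilde L(t)\le Z+\Gamma_0(\theta)+\sum_{i\ge1}\Gamma_i(\theta,\sigma_i)+O(1)\le Z+\Gamma^\star+O(m\log m).
$$

For the lower bound, it suffices to consider $t$ with $\widetilde L(t)\le Z+\Gamma^\star=O(mR\ln Y)$. Lemma 4 gives $cM_0\Lambda\le\widetilde L(t)$. For large $m$, it follows that $\Lambda\le Y/(2M_0)<1$, so $\Lambda=\sum_et_e$. Add $1/(YM_0)$ to every duration. By Lemma 3(a), this raises $\widetilde L$ by at most $2$. We may therefore assume
$$
\Lambda\le Y^{-4},\qquad t_e\ge Y^{-6},\qquad\text{and hence}\qquad\Lambda^2\le Y^{-2}t_e\quad\text{for all }e. \tag{13}
$$
Given any state at a vertex, the probability of at least one change below it is at most $\Lambda$. The probability of at least two is at most $\Lambda^2$. In a labeling with exactly one change, the leaves below the changed edge form one of exactly two state classes. We apply these facts and Lemma 3(e) to each kind of site.

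*Padding sites.* No compatible labeling has exactly one change. For every root state, the probability is at most
$$\prod_eK_{t_e}(0,0)+\Lambda^2\le e^{-q\Lambda+C\Lambda^2}.$$
These sites have total loss at least $qM_0\sum_vs_v-O(1)$.

*Calibration sites.* Consider a calibration site of the cherry $v$. Its leaves in state $0$ are not the leaf set of a subtree. The only compatible labeling with at most one change therefore changes from $0$ to $1$ on the left edge of $v$. By (13), for every root state the probability is at most
$$r_0\theta_vs_v+C\Lambda^2\le(1+1/Y)\,r_0\theta_vs_v .$$

*Graph sites.* Let $v\in\Sigma_i$. A compatible labeling below $v$ has at least one change. If it has exactly one, then $v$ has a state $a\in\{0,1\}$, and the change is on the child edge leading to the leaves with state $1-a$. Hence
$$
P_v(a)\le(1+1/Y)\,r_a\theta_v^{i,a}s_v\qquad(a=0,1).
$$
For any other state $a$ we have $P_v(a)\le\Lambda^2$, which by (13) is below the bound for state $0$. Distinguish whether a change occurs above $\Sigma_i$. For every root state $a$, the pattern $z$ of site $i$ satisfies
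$$
\begin{aligned}
P_t(z\mid a)&\le\prod_{v\in\Sigma_i}P_v(a)+\Lambda\prod_{v\in\Sigma_i}\max_{a'}P_v(a')\\
&\le2\max\bigl\{e^{-\Gamma_i(\theta,0)},e^{-\Gamma_i(\theta,1)},\Lambda\bigr\}\prod_{v\in\Sigma_i}(1+1/Y)\,r_0s_v .
\end{aligned}
$$
Here $\ln(1/\Lambda)\ge4\ln Y\ge C_3R$.

Over all sites, the factors $1+1/Y$ affect the loss by at most $W/Y\le1$. The factors $2$ affect it by at most $n_G\ln2$. Adding the three estimates gives
$$
\widetilde L(t)\ge\sum_v\bigl[qM_0s_v-w_v\ln(r_0s_v)\bigr]+\Gamma_0(\theta)+\sum_{i\ge1}\min\{\Gamma_i(\theta,0),\Gamma_i(\theta,1),C_3R\}-O(m).
$$
The first sum is at least $Z$, and (12) completes the proof. $\square$

### 4.4. Removing the root contribution

Take $J\ge M$ copies of the core tree and join their roots by any binary tree. Keep the same $M$ sites, repeating each pattern in every copy. This is the final Small ML instance.

The copies are independent given their root states. A site probability is therefore at most the product, over the copies, of the largest conditional probability. This gives $L^\star\ge J\inf\widetilde L$.

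Conversely, use one vector $t$ in all copies and zero durations on the joining edges. A site with core pattern $z$ then has probability at least $\pi_{\min}\max_aP_t(z\mid a)^J$. Thus $L^\star\le J\inf\widetilde L+M\ln(1/\pi_{\min})$.

Since $0\le B\le M\ln(1/\pi_{\min})$ and $J\ge M$, Lemma 10 gives
$$
\left|\frac{\mathrm{OPT}}J-Z-\Gamma^\star\right|\le C_4\,m\log_2m\qquad\text{for }\mathrm{OPT}\in\{L^\star,F^\star\}. \tag{14}
$$
The constant $C_4$ does not depend on $C_1$ or $J$.

### 4.5. The gap and its consequences

**Proof of Theorem 2.** Choose $C_1\ge4C_4/\gamma$, so that the error in (14) is at most $\gamma mR/4$. Put $T=Z+\omega\sum_iR_i+(2\ln2)Ru_0$. Then
$$
\begin{aligned}
u(G)\le u_0&\ \Longrightarrow\ \mathrm{OPT}\le J\,(T+\gamma mR/4),\\
u(G)\ge u_0+\gamma m&\ \Longrightarrow\ \mathrm{OPT}\ge J\,(T+\gamma mR).
\end{aligned}
$$
All constants are now fixed, so $Y=m^{O(1)}$ and $0<T=O(mR\log m)$. The two thresholds have ratio $1+\Omega(1/\log m)$. Both $T$ and the loss of a returned rational solution can be computed within additive error $1$ in polynomial time (Appendix A). Hence, for some $c'>0$ and every $J\ge M$, a $(1+c'/\log m)$-approximation decides the Max-Cut instance.

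For part 1, take $J=M$. The instance is constructed in deterministic polynomial time, and $m\le N\le m^{O(1)}$.

For the other parts, start from a 3-SAT formula on $\nu$ variables. It has $O(\nu^3)$ distinct clauses, so the Max-Cut instance has $m\le\nu^{O(1)}$. For some $c''>0$, accuracy $\varepsilon=c''/\log\nu$ therefore decides the formula.

With $J=M$, a scheme as in part 2 would do so in time $2^{\nu^{o(1)}}\nu^{O(1)}$, contrary to ETH.

For part 3, take $J=\max\{M,2^{\lceil\sqrt\nu\rceil}\}$. Then $N=2^{\Theta(\sqrt\nu)}$ and $\log\log N=\Theta(\log\nu)$. For sufficiently small $c$, a polynomial-time algorithm with ratio $1+c/\log\log N$ would decide the formula in time $2^{O(\sqrt\nu)}$, again contrary to ETH. $\square$

## 5. Discussion

For fixed irreducible reversible models, and under ETH, the two theorems determine the dependence on accuracy up to the constant in the top exponent. We have not optimized that constant, and the exhaustive search inside components is impractical. The hard alignments are not sampled from the model, so Theorem 2 does not restrict algorithms for model-generated data.

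The constants in Theorem 1 depend on the generator, and the theorem does not give an efficient scheme when the generator is part of the input. Molecular clocks and latent rate categories couple different components, so the separation (7) fails for them. Theorem 2 leaves open generators in which no two states have positive rates in both directions.

## AI-use disclosure

The arguments and text of this paper were generated by an AI system.

## Appendix A. Finite precision

A positive grid point $s$ lies in $[\lambda,h]$ and has bit length polynomial in $h$ and $\log M$. By Lemma 3, all entries of $K_s$ are at least $c\lambda^{k-1}$. Truncating (1) and rounding therefore gives dyadic approximations within a factor $e^{\pm1/(2hH_hM)}$, in time polynomial in $h$ and $\log M$. We use $K_0=I$ and the rational vector $\pi$ exactly.

A component probability is a sum, with nonnegative coefficients, of products of fewer than $H_h$ matrix entries. Exact pruning with the approximate entries thus detects zero probabilities correctly. It changes the logarithm of a positive probability by at most $1/(2hM)$. Compute that logarithm in fixed-point arithmetic with a further error of at most $1/(2hM)$, and multiply by the pattern count. The total error in $\ell_U$ is at most $1/h$. Each pattern takes time polynomial in $H_h$ and $\log M$.

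Section 4.5 evaluates arbitrary rational durations. If a positive duration has $\ell$ bits, the entries of its transition matrix are at least $c\,2^{-\ell(k-1)}$. Scaling and repeated squaring approximate them to any inverse-polynomial relative error with polynomially many bits. Pruning then gives the loss within additive error $1$ in polynomial time.
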